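# The optimal number of cost evaluations in a biobjective location model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the construction of a finite ε-dominating set, ε = (ε₁, ε₂), for a semi-obnoxious facility. The service cost is convex, Lipschitz and known only through evaluations, and the distance to the affected regions is to be maximized. We count evaluations and returned points, but not other computations. Let ε₁ ≤ ε₂ and k = 1 + ln(ε₂/ε₁). For a planar feasible region that is the closure of its interior and is bounded by conic arcs, we give a deterministic algorithm of cost O(ε₂⁻¹ min{k, ε₂⁻¹}^{1/2} + k), with an additional term ε₁^{-1/2} if the boundary has a concave arc. The bound does not depend on the affected regions, and the output has at most three times the minimum size. For every such region and every finite set of affected points the bound is optimal up to a constant factor, even for randomized algorithms that use derivatives. Analogous bounds are proved in every fixed dimension.

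**Key words:** Biobjective programming; Semi-obnoxious facility location; Oracle complexity

## 1. Introduction

A semi-obnoxious facility serves some people and disturbs others. Its site x in a region S is therefore judged in two ways.

**Criterion 1:** The service cost T₁(x) should be small.

**Criterion 2:** The distance T₂(x) to the nearest affected region should be large.

This leads to the problem
$$\min_{x\in S}\,(T_1(x),-T_2(x)).\tag{1.1}$$
A point z *ε-dominates* x if T₁(z) ≤ T₁(x) + ε₁ and T₂(z) ≥ T₂(x) − ε₂. A subset of S is *ε-dominating* if each point of S is ε-dominated by one of its members.

Blanquero and Carrizosa (2002) construct a finite ε-dominating set in the plane for a very general convex T₁. In each Voronoi cell of the affected regions they minimize T₁, by d.c. methods, along level curves of T₂ spaced ε₂ apart. They give no complexity bound. We show in Section 4.1 that, for ε₁ ≤ ε₂², any evaluation-based implementation of their scheme has worst-case cost Ω(ε₂⁻¹ε₁^{-1/2}), already for a disc and one affected point. On a disc our algorithm needs O(ε₂⁻¹√k + k), which is logarithmic in 1/ε₁.

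Later work includes exact algorithms for particular distances (Ohsawa and Tamura, 2003), geometric branch and bound (Skriver and Andersen, 2003; Scholz, 2010) and heuristics (Ortigosa et al., 2015). For a general convex cost, the best guarantee we know comes from approximating T₁ uniformly. In dimension d this takes on the order of ε₁^{-d/2} pieces (Dudley, 1974; Bronshtein and Ivanov, 1975). Sampling algorithms are due to Rote (1992) for d = 1 and Sonnevend (1983) for d = 2, and Pirani and Ulus (2023) use uniform approximation in d.c. programming. This approach takes no advantage of ε₂. It is the right one when ε₁ ≥ ε₂, a case we include only for completeness. Our contribution is the exact order of complexity when ε₁ < ε₂.

Several ingredients are borrowed:

- Approximating a convex set through its distances to a net on a sphere is the idea of Dudley and of Bronshtein and Ivanov.
- The boundary-crossing argument in Step 1 adapts Lemma 3.8 of Blanquero and Carrizosa (2002).
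- The factor 3 follows Vassilvitskii and Yannakakis (2005).
- Localization from function values and the logarithmic lower bound go back to Nemirovski and Yudin (1983); see also Braun et al. (2017).

A square root of a logarithm also occurs in the univariate polygon approximation bounds of Saxena et al. (2018).

## 2. The Model

Let d ≥ 2, let B be the closed Euclidean unit ball of ℝᵈ, and put X = 3B. We assume:

- S ⊂ B is a known nonempty compact set.
- T₁ is convex and 1-Lipschitz on X, and can be evaluated at points of X.
- T₂ is a known 1-Lipschitz function.
- 0 < ε₁ ≤ 1 and 0 ≤ ε₂ ≤ 1.

After rescaling, given a Lipschitz bound, this includes the model of Blanquero and Carrizosa. There d = 2, the boundary of S consists of conic arcs, and
$$T_1(x)=h\big(D_1(\gamma_1(x-a_1)),\dots,D_n(\gamma_n(x-a_n))\big),\tag{2.1}$$
with gauges γᵢ, nonnegative convex nondecreasing Dᵢ and a monotonic norm h.

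The *cost* of an algorithm is the number of evaluations of T₁ plus the number of points returned. The second term is needed, since a fine grid is ε-dominating without any evaluation. Computations on known data are not counted, and we make no claim on total running time.

A *patch* is the image of the unit ball of ℝ^{d−1} under a C² map from the concentric ball of radius 3 into X. Each conic arc in B is covered by finitely many patches. A point z₀ is a *concave point* of S if, near z₀, S = {φ ≥ 0} for a C² function φ with φ(z₀) = 0, ∇φ(z₀) ≠ 0 and positive definite Hessian. The rim of a circular hole is an example.

For 0 < α ≤ η put
$$k=1+\ln(\eta/\alpha),\qquad \Psi(\alpha,\eta)=\eta^{-d/2}\min\{k,1/\eta\}^{1/2}+k,$$
and write Ψ_ε = Ψ(ε₁, max{ε₁, ε₂}).

**THEOREM 2.1.** *A deterministic algorithm, using only values of T₁, returns an ε-dominating set of at most three times the minimum cardinality. Its cost is*

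*(a) O(Ψ_ε), if S is given as a finite union of compact convex sets, or if ε₂ ≤ ε₁;*

*(b) O(Ψ_ε + ε₁^{-(d−1)/2}), if bd(S) is covered by finitely many given patches.*

*The constants depend only on d and on the number of convex sets in (a) or the patches in (b). They do not depend on T₂.*

For the lower bounds, an evaluation may return any information determined by T₁ on an arbitrarily small neighbourhood of the query point.

**THEOREM 2.2.** *Suppose that, for some point b, T₂(x) ≤ |x − b| on S, with equality on a ball contained in S. Every randomized algorithm that, for each admissible T₁, returns an ε-dominating set with probability at least 2/3 has worst-case expected cost Ω(Ψ_ε). If S also has a concave point, this cost is Ω(Ψ_ε + ε₁^{-(d−1)/2}). The constants depend on S, b and the ball. For d = 2, costs of the form (2.1) with n = 4 suffice.*

The hypothesis holds whenever S has interior points and T₂ is the distance to a nonempty finite set.

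**COROLLARY 2.3.** *Let d = 2, let S be the closure of its interior and be bounded by finitely many conic arcs, and let T₂ be the distance to a nonempty finite set. The optimal cost is Θ(Ψ_ε + ε₁^{-1/2}) if S has a concave point, and Θ(Ψ_ε) otherwise.*

*Proof.* Cut S by vertical lines through the endpoints, crossings and vertical tangencies of the arcs. Each piece lies between two graphs, each of which is straight or has nonvanishing curvature. If there is no concave point, the upper graph is concave and the lower one is convex, so the piece is convex. Now apply both theorems. □

## 3. The algorithm

The algorithm first samples T₁, without looking at T₂. The aim is that every x ∈ B be close to a convex combination of sample points whose average cost hardly exceeds T₁(x). We begin with the tools for this.

For a continuous convex F on X and c > 0, let
$$N_F(c)=\{x\in X: F(x)\le \min\nolimits_X F+c\}.$$
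If x* is a minimizer and t ≥ 1, convexity gives
$$N_F(tc)\subset x^*+t\,(N_F(c)-x^*).\tag{3.1}$$
A *frame* for (F, c) is a point q ∈ N_F(c) together with a convex body W = −W such that
$$N_F(c)-N_F(c)\subset W,\qquad \operatorname{vol}W\le 24^d\operatorname{vol}N_F(c).$$
By (3.1), N_F(tc) − N_F(tc) ⊂ tW, and so N_F(tc) ⊂ q + tW.

**LEMMA 3.1.** *Given a convex body Z ⊂ X and Λ ≥ 1, one can choose G ⊂ Z, of cardinality bounded in terms of d and Λ, with the following property. Whenever N_F(c) ⊂ Z and vol Z ≤ Λ vol N_F(c), the values of F on G determine a frame for (F, c).*

*Proof.* By John's theorem (John, 1948), B ⊂ Z ⊂ dB in suitable affine coordinates. A convex subset of Z of volume at least 3⁻ᵈ vol Z/Λ then has width bounded below in every direction, so it contains a ball of radius r(d, Λ) > 0. Let G consist of the points of Z in a lattice fine enough to meet every such ball.

Write N = N_F(c). Let q minimize F on G, and put Q = conv{p ∈ G : F(p) ≤ F(q) + c}. Since G meets N, we have q ∈ N and G ∩ N ⊂ Q ⊂ N_F(2c).

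The set G meets z + (N − z)/3 for every z ∈ N. Choosing z extreme in two opposite directions shows that each width of Q is at least a third of the corresponding width of N. Hence N − N ⊂ W := 3(Q − Q). The inequality vol(Q − Q) ≤ 4ᵈ vol Q (Rogers and Shephard, 1957) and (3.1) give vol W ≤ 24ᵈ vol N. □

**REMARK 3.2.** Call (F, c) and (F′, c′) *t-close* if N_F(c) ⊂ N_{F′}(tc′) and N_{F′}(c′) ⊂ N_F(tc). For fixed t, a frame (q, W) for the first pair then yields a frame for the second with O(1) evaluations. Indeed, Lemma 3.1 applies with Z = X ∩ (q + tW) and Λ = (24t²)ᵈ. In particular, halving c costs O(1). If c is at least the oscillation of F, a frame is obtained from Z = X.

Given y ∈ X, write g(x) = |x − y|, so that 0 ≤ g ≤ 6. A finite set P is *τ-good for (f, y, ν)* if
$$\min_P\,(f+\nu g)\le \min_X\,(f+\nu g)+\tau\nu .$$
The next lemma handles all large weights ν by following an exponential penalty path, at a bounded cost per step.

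**LEMMA 3.3.** *Let f be convex and 2-Lipschitz on X, y ∈ X, 0 < a ≤ 1 and 0 < η ≤ 1. A set that is η-good for (f, y, ν) for all ν ≥ a can be found with either of the following numbers of evaluations:*

*(i) O((κ + ln(1/a))/√(κη)), for any chosen κ ∈ [1, 1/η];*

*(ii) O(1/η + ln(vol X / vol N_f(a))).*

*Proof.* Put θ = κη/64, σ = √θ ≤ 1/8 and E = e^{κg}. Define
$$\mu_i=\frac2\kappa(1+\sigma)^{-i},\qquad F_i=f+\mu_iE,\qquad 0\le i\le n,$$
where n is the first index with μₙ ≤ ae^{−6κ}/κ. Thus n = O((κ + ln(1/a))/σ).

For the analysis, let xᵢ minimize Fᵢ, and put wᵢ = μᵢE(xᵢ) and νᵢ = κwᵢ. As f is 2-Lipschitz, we may take x₀ = y. Then ν₀ = 2 and νₙ ≤ a.

*The path.* For x ∈ X put v = κ(g(x) − g(xᵢ)). Then
$$F_i(x)-F_i(x_i)=\big[f(x)-f(x_i)+w_iv\big]+w_i(e^v-1-v).\tag{3.2}$$
For 0 < t ≤ 1, optimality and convexity give
$$0\le F_i(x_i+t(x-x_i))-F_i(x_i)\le t\,(f(x)-f(x_i))+w_i(e^{tv}-1).$$
Dividing by t and letting t → 0 shows that the bracket in (3.2) is nonnegative. In other words, xᵢ minimizes f + νᵢg.

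Adding the optimality inequalities for Fᵢ and Fᵢ₊₁ gives E(xᵢ) ≤ E(xᵢ₊₁). If this is strict, adding those for f + νᵢg and f + νᵢ₊₁g gives wᵢ₊₁ ≤ wᵢ. If it is an equality, wᵢ₊₁ ≤ wᵢ is immediate. Hence
$$E(x_i)\le E(x_{i+1})\le(1+\sigma)E(x_i),\qquad w_{i+1}\le w_i\le(1+\sigma)w_{i+1}.\tag{3.3}$$

Let x ∈ N_{Fᵢ}(2θwᵢ). By (3.2), eᵛ − 1 − v ≤ 2θ ≤ 1/32. This forces |v| ≤ 1/2, and then 0.3v² ≤ 2θ. Therefore
$$|v|\le3\sigma,\qquad |E(x)/E(x_i)-1|\le3\sigma\le 3/8.\tag{3.4}$$
For j = i ± 1, (3.3) and (3.4) give
$$F_j(x)-F_j(x_j)\le F_i(x)-F_i(x_i)+|\mu_j-\mu_i|\,|E(x)-E(x_j)|\le 6\theta w_i\le7\theta w_j.\tag{3.5}$$

*The procedure.* We compute frames (qᵢ, Wᵢ) for (Fᵢ, cᵢ), where c₀ = θw₀ = η/32 and cᵢ₊₁ = θμᵢE(qᵢ). By induction, (3.3) and (3.4) give
$$\theta w_i/2\le c_i\le2\theta w_i .$$
By (3.5), consecutive pairs are 14-close, so each step costs O(1). The oscillation of F₀ is at most 12 + 2e^{6κ}, so the first frame is reached by O(κ + ln(1/η)) halvings. The total is within the bound (i).

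We claim that {y, q₀, …, qₙ} is η-good for all ν ≥ a. For ν ≥ 2, the point y minimizes f + νg. Otherwise choose i with νᵢ₊₁ ≤ ν ≤ νᵢ. There is a minimizer x of f + νg with g(x) ≤ g(xᵢ₊₁): take x = xᵢ₊₁ if ν = νᵢ₊₁, and any minimizer if ν > νᵢ₊₁. By (3.2), qᵢ minimizes f + νᵢg up to cᵢ. Thus
$$(f+\nu g)(q_i)-(f+\nu g)(x)\le c_i+(\nu_i-\nu)(g(x)-g(q_i))\le\frac{9\theta\nu}{4\kappa}+\sigma\nu\,\frac{4\sigma}{\kappa}\le\eta\nu .$$

*Reusing evaluations.* For (ii), take κ = 1/η, so that wᵢ/128 ≤ cᵢ ≤ wᵢ/32. Write Nᵢ = N_{Fᵢ}(cᵢ). For l < i and x ∈ Nᵢ,
$$F_l(x)\le F_i(x_l)+c_i+\mu_lE(x)\le F_l(x_l)+256\,c_l\,E(x_i)/E(x_l).\tag{3.6}$$
Divide the steps into blocks. A block starting at l ends, and the next one starts, at the first i > l such that
$$E(q_i)>8E(q_l)\quad\text{or}\quad \operatorname{vol}W_i<\tfrac12\operatorname{vol}W_l .$$
The last block ends at n.

For every i > l in the block, neither condition holds at i − 1. So (3.3) and (3.4) give E(xᵢ) ≤ 20E(x_l), and by (3.6),
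$$N_i\subset Z:=X\cap(q_l+5120\,W_l).$$
Moreover, vol Nᵢ ≥ 14⁻ᵈ vol Nᵢ₋₁ ≥ ½·336⁻ᵈ vol W_l. By Lemma 3.1, the values of f on a single set G ⊂ Z determine all frames of the block. Each block therefore costs O(1).

When the first condition ends a block, E(xᵢ) > 3E(x_l). Since E(xᵢ) is nondecreasing and lies in [1, e^{6κ}], this happens at most 6κ times. Across such a block vol W grows by at most a constant factor, because Nᵢ ⊂ Z. Across every other block except the last, it is at least halved.

It remains to bound the volumes. We have vol W₀ ≤ 24ᵈ vol X. Put bᵢ = μᵢe^{6κ}, so that bᵢ ≥ a/(2κ). Then N_f(bᵢ) ⊂ N_{Fᵢ}(2bᵢ) and 2bᵢ ≤ 256e^{6κ}cᵢ. By (3.1),
$$\operatorname{vol}W_i\ge\operatorname{vol}N_i\ge(512\,\kappa e^{6\kappa})^{-d}\operatorname{vol}N_f(a).$$
Hence the number of blocks is within the bound (ii). □

Small weights will be treated by bisection.

**LEMMA 3.4.** *Let f be continuous and convex on X, y ∈ X, 0 < α < a and 0 < η ≤ 1/4. Suppose frames for (f, 2ʲα) are known for all j ≥ 0 with 2ʲα ≤ a. A set that is 7η-good for (f, y, ν) for all ν ∈ [α, a] can be found with*
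$$O\big(\eta^{-1}\ln(1/\eta)\,\ln(2+\eta^{-1}\ln(a/\alpha))\big)$$
*evaluations.*

*Proof.* Take α = λ₀ < … < λ_I = a with successive ratios at most 1 + η and I = O(1 + η⁻¹ ln(a/α)). If 2ʲα ≤ λᵢ < 2ʲ⁺¹α, the pairs (f, 2ʲα) and (f + λᵢg, λᵢ) are 14-close. By further halving, O(ln(1/η)) evaluations give a point zᵢ that minimizes f + λᵢg up to ηλᵢ. These points are computed only when needed.

For each r ∈ ηℤ ∩ [0, 7], keep z₀ if g(z₀) ≤ r. Otherwise keep z_I if g(z_I) > r. If neither holds, find by bisection an index i with g(zᵢ) > r ≥ g(zᵢ₊₁), and keep both points. The cost is as stated.

Given ν, let x minimize f + νg, and choose r in the grid with η ≤ r − g(x) ≤ 2η. For every i,
$$(f+\nu g)(z_i)-(f+\nu g)(x)\le\eta\lambda_i+(\nu-\lambda_i)(g(z_i)-g(x)).$$
The right side is at most

- 2ην, if g(zᵢ) ≤ r and ν ≥ λᵢ;
- ην, if g(zᵢ) > r and ν ≤ λᵢ;
- 7ην, if λᵢ ≤ ν ≤ (1 + η)λᵢ.

One of these cases applies to a point kept for r. □

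For a finite set P and z ∈ conv P, let u_P(z) be the least value of Σλ_p f(p) over all convex representations z = Σλ_p p. The function u_P is piecewise linear, is known from the samples, and satisfies u_P ≥ f.

**PROPOSITION 3.5.** *Let f be convex and 1-Lipschitz on X, and let 0 < α ≤ η ≤ 1/4. (Dimension d = 1 is allowed if α = η.) With O(Ψ(α, η)) evaluations one can find P ⊂ X such that every x ∈ B has a point z ∈ conv P with*
$$|z-x|\le24\eta,\qquad u_P(z)\le f(x)+5\alpha .$$

*Proof.* It suffices to ensure that, for all x ∈ B and v ∈ ℝᵈ,
$$\min_{p\in P}\,\big(f(p)+v\cdot p\big)\le f(x)+v\cdot x+24\eta|v|+5\alpha.\tag{3.7}$$
Indeed, if the conclusion fails at x, the polytope conv{(p, f(p)) : p ∈ P} is strictly separated from (x + 24ηB) × (−∞, f(x) + 5α]. The last coordinate of the separating normal is nonnegative, and a small perturbation makes it positive. Scaling it to 1 contradicts (3.7).

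Let Y be a maximal √η-separated subset of bd(X), so that |Y| = O(η^{-(d−1)/2}). Given x ∈ B and a unit vector u, choose y = y(x, u) ∈ Y within √η of the point x − su ∈ bd(X), where s ≥ 2. Then u·(x − y) ≥ 1, and the component of x − y orthogonal to u has length at most √η. Thus |x − y| ≤ u·(x − y) + η/2, and for all p,
$$u\cdot(p-x)\le|p-y|-|x-y|+\eta/2.\tag{3.8}$$
Consequently, if p attains the minimum in a set that is τ-good for (f, y, ν), then
$$f(p)+\nu u\cdot p\le f(x)+\nu u\cdot x+\nu(\tau+\eta/2).\tag{3.9}$$

*Case 1: k ≤ 1/η.* Put a = α/η, fix a unit vector e, and let f_±(x) = f(x) ± a e·x. Apply Lemma 3.3(i) with κ = k to both functions and every y ∈ Y. Let P be the union of the resulting sets. The cost is O(η^{-d/2}√k).

For any v, one of the vectors v ∓ ae has length ν with a ≤ ν ≤ |v| + a. Write this vector as νu. Then (3.9), applied to the corresponding f_±, gives (3.7), with error at most 1.5(η|v| + α).

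*Case 2: k > 1/η.* By successive halving, compute frames (qʲ, Wʲ) for (f, 2ʲα), from the first j with 2ʲα ≥ 6 down to j = 0. This costs O(ln(1/α)) = O(k). Put q⁰ into P.

Let j be the least index with ηB ⊂ Wʲ, and set a = 2ʲα. Since N_f(6) = X, (3.1) gives cB ⊂ N_f(c) − N_f(c) for c ≤ 6. Hence j exists and a ≤ 2η. Also vol N_f(a) ≥ 24⁻ᵈ vol(ηB).

Apply Lemma 3.3(ii) for every y ∈ Y, at total cost O(η^{-(d+1)/2}), and add the resulting sets to P. By (3.9), inequality (3.7) holds for |v| ≥ a. If j = 0, the point q⁰ gives (3.7) for |v| < a, and we are done.

Let j > 0. As Wʲ⁻¹ does not contain ηB, there is a unit vector e with |e·w| ≤ η on Wʲ⁻¹. Therefore
$$|e\cdot(x-x')|\le16\eta\qquad\text{for all }x,x'\in N_f(8a).\tag{3.10}$$
Apply Lemma 3.4 for every y in
$$Y'=\{y\in Y:|e\cdot(y-q^0)|\le17\sqrt\eta\},$$
and add these sets to P as well. A slab of width w meets bd(X) in area O(√w), so |Y′| = O(η^{1/4−(d−1)/2}). Since 1/η < k, the additional cost is
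$$O\big(\eta^{1/4-(d+1)/2}\ln^2k\big)=O\big(\eta^{-(d+1)/2}+(\ln k)^{4(d+1)}\big)=O\big(\eta^{-(d+1)/2}+k\big),$$
by Young's inequality.

We now verify (3.7) for |v| < a. If x ∉ N_f(8a), then
$$f(q^0)+v\cdot q^0\le\min f+\alpha+4a+v\cdot x\le f(x)+v\cdot x.$$
So let x ∈ N_f(8a), and write v = νu + βe, with ν ≥ 0 and u a unit vector orthogonal to e.

If ν < α, the point q⁰ has error at most 5α + 16η|v|, by (3.10).

If ν ≥ α, then y(x, u) ∈ Y′, again by (3.10). Thus (3.9) holds with τ = 7η for some p ∈ P. This p satisfies f(p) ≤ min f + 6ν + 7ην ≤ min f + 8a. Hence |βe·(p − x)| ≤ 16η|v|, and (3.7) follows. □

**COROLLARY 3.6.** *Let d ≥ 1, let f be as above and 0 < δ ≤ 1. Then O(δ^{-d/2}) evaluations give a continuous U with f ≤ U ≤ f + δ on B.*

*Proof.* Take α = η = δ/29 and U(x) = min{u_P(z) + |x − z| : z ∈ conv P}. □

We can now describe the algorithm and prove Theorem 2.1.

**Step 1.** Build a compact set Γ ⊂ S × ℝ with two properties:

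- T₁(z) ≤ t for every (z, t) ∈ Γ;
- every x ∈ S has a pair (z, t) ∈ Γ with t ≤ T₁(x) + ε₁/8 and |z − x| ≤ ε₂/8.

If ε₂ ≤ ε₁, take the graph over S of the function U of Corollary 3.6, with δ = ε₁/8. Otherwise put α = ε₁/200 and η = ε₂/200, and proceed as follows.

*Unions of convex sets.* For each convex piece C, apply Proposition 3.5 to f = (T₁ + dist(·, C))/2. Include the pairs (π(z), 2u_P(z)) for z ∈ conv P, where π is the projection onto C. We have T₁(π(z)) ≤ 2f(z) ≤ 2u_P(z). For x ∈ C we also have 2f(x) = T₁(x) and |π(z) − x| ≤ |z − x|. Both properties follow.

*Boundaries covered by patches.* Apply Proposition 3.5 to T₁, and include the pairs (z, u_P(z)) with z ∈ S ∩ conv P.

Let A parametrize a patch, and let M bound its second directional derivatives. The function T₁ is a supremum of affine functions with gradients of norm at most 1. So s ↦ T₁(A(s)) + M|s|²/2 is convex and Lipschitz. After scaling, Corollary 3.6 in dimension d − 1 gives, at cost O(ε₁^{-(d−1)/2}), a continuous U_A with
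$$T_1\circ A\le U_A\le T_1\circ A+\varepsilon_1/16$$
on the unit ball. Include the pairs (A(s), U_A(s)) with |s| ≤ 1 and A(s) ∈ S.

Given x ∈ S, take z from Proposition 3.5. If z ∈ S, its pair has the second property. If not, the segment [x, z] contains a point x′ ∈ bd(S). By convexity T₁(x′) ≤ T₁(x) + 5α, and |x′ − x| ≤ 24η. A patch pair at x′ then has the second property.

**Step 2.** Extract a finite (ε/4)-dominating set S₀.

If ε₂ ≤ ε₁, cover the range of t on Γ by O(1/ε₁) closed intervals of length ε₁/8. For each interval, choose a pair with t in it that maximizes T₂(z).

Otherwise cover T₂(S) by O(1/ε₂) closed intervals of length ε₂/8. For each interval, choose a pair with T₂(z) in it that minimizes t.

Intervals without pairs are skipped. As T₂ is 1-Lipschitz, the chosen points form an (ε/4)-dominating set S₀. Evaluate T₁ on S₀, at cost O(1/max{ε₁, ε₂}) = O(Ψ_ε).

**Step 3.** Return a smallest subset S* of S₀ that (3ε/4)-dominates S₀.

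To find it, delete points that are (0,0)-dominated by another remaining point, and sort the rest by T₁. Each point then (3ε/4)-dominates a consecutive run of the list, so greedy interval covering applies. The set S* is ε-dominating.

To bound its size, let O be any finite ε-dominating set. For each o ∈ O add, when they exist, a maximizer of T₂ on {x ∈ S : T₁(x) ≤ T₁(o) − ε₁/2} and a minimizer of T₁ on {x ∈ S : T₂(x) ≥ T₂(o) + ε₂/2}. A point ε-dominated by o is (ε/2)-dominated by o or by one of these two points. Replacing each of the at most 3|O| points by a member of S₀ that (ε/4)-dominates it gives a competitor for S*. Hence |S*| ≤ 3|O|, and Theorem 2.1 is proved. □

**REMARK 3.7.** Step 1 does not involve T₂, so its samples remain valid if the affected regions change. The problems of Step 2 are nonconvex but need no evaluation of T₁. In the planar model of Blanquero and Carrizosa, with rationally parametrized arcs, they are semialgebraic problems in a bounded number of variables.

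## 4. Lower bounds

We prove Theorem 2.2 by means of three families of costs. Since the cost is always at least 1, each bound need only be proved when the relevant tolerance is small.

**LEMMA 4.1.** *Let f₀, …, f_N be admissible costs and V₁, …, V_N disjoint closed sets. Suppose that, for each j ≥ 1, f_j = f₀ outside V_j and every correct output for f_j meets V_j. If an algorithm is correct on each f_j with probability at least 2/3, its expected cost on f₀ is at least 2N/3.*

*Proof.* Fix the random choices. If the run on f₀ neither queries nor returns a point of V_j, then the run on f_j is identical and fails. So the run on f₀ touches each V_j with probability at least 2/3. Sum over j. □

For a convex function φ, let ℓ_z denote its tangent affine function at z. In the next two propositions, η = max{ε₁, ε₂} and k = 1 + ln(η/ε₁).

**PROPOSITION 4.2.** *Under the first hypothesis of Theorem 2.2, the cost is Ω(η^{-d/2} min{k, 1/η}^{1/2}).*

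*Proof.* Put M = 500 and assume η ≤ 1/(100M). Define
$$\kappa=\max\{1,\min\{k/6,\,1/(100M\eta)\}\},\qquad\tau=M\eta\kappa\le1/100.$$
Write ρ(x) = |x − b|, u_x = (x − b)/ρ(x) and R = max_X ρ. The function f₀ = φ = e^{κ(ρ−R)}/κ is admissible. Since 6κ ≤ k + 5, on X we have
$$\kappa\varphi\ge e^{-6\kappa}\ge e^{-6}\varepsilon_1/\eta.\tag{4.1}$$
For x, z ≠ b and s = κ(ρ(x) − ρ(z)), direct calculation gives
$$\varphi(x)-\ell_z(x)=\varphi(x)\Big[1-e^{-s}(1+s)+\tfrac12e^{-s}\kappa\rho(x)\,|u_z-u_x|^2\Big].$$
The term 1 − e⁻ˢ(1 + s) = ∫₀ˢ te⁻ᵗ dt is nonnegative, and it is at least τ when |s| > 3√τ. When |s| ≤ 3√τ, we have e⁻ˢ ≥ 1/2. It follows that ℓ_z(x) ≤ (1 − τ)φ(x) for all z outside
$$V(x)=\Big\{z:\ |\rho(z)-\rho(x)|\le3\sqrt{M\eta/\kappa},\ \ |u_z-u_x|\le2\sqrt{M\eta/\rho(x)}\Big\}.$$

The ball in the hypothesis contains a fixed piece of an annular sector centred at b. For small η, a grid in radius and direction therefore gives
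$$N=\Omega\big(\sqrt{\kappa/\eta}\;\eta^{-(d-1)/2}\big)$$
points x_j of that ball whose sets V_j = V(x_j) are closed and disjoint. Put
$$f_j=\sup\{\ell_z:\ z\in X\setminus V_j,\ z\ne b\}.$$
This cost is admissible, equals φ outside V_j, and satisfies f_j(x_j) ≤ (1 − Mηκ)φ(x_j).

Suppose z ∈ S∖V_j and T₂(z) ≥ T₂(x_j) − ε₂. Then ρ(z) ≥ ρ(x_j) − η, so f_j(z) ≥ (1 − ηκ)φ(x_j). By (4.1),
$$f_j(z)-f_j(x_j)\ge499\,e^{-6}\varepsilon_1>\varepsilon_1 .$$
Thus only points of V_j can ε-dominate x_j, and Lemma 4.1 applies. □

**PROPOSITION 4.3.** *If S has interior points, the cost is Ω(ln(1/ε₁)), and hence Ω(k).*

*Proof.* We use the classical nested-interval construction. Let w_j = 8⁻ʲ and take independent uniform signs s₁, …, sₙ. Starting from c₀ = m₀ = 0, define
$$c_{j+1}=c_j+s_{j+1}w_j/4,\qquad m_{j+1}=m_j+w_j^2/2,\qquad F(t)=\max_{0\le j\le n}\big(m_j+w_j|t-c_j|\big).$$
The intervals I_j = [c_j − w_j, c_j + w_j] are nested, and the two candidates for I_{j+1} are disjoint.

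For i > j we have |cᵢ − c_j| ≤ 2w_j/7 and mᵢ − m_j ≤ 32w_j²/63. So outside I_j the j-th term exceeds all later ones, and there F depends only on s₁, …, s_j. Also F(cₙ) = mₙ, while F > mₙ + 64⁻ⁿ outside Iₙ.

Let S contain the ball of centre z₀ and radius r, and let e be a unit vector. Take T₁(x) = rF(t), where t = e·(x − z₀)/r, and n = ⌊log₆₄(r/ε₁)⌋. A correct output must contain a point with t ∈ Iₙ.

Treat the returned points as further queries. At each query, reveal signs until the query lies outside the current interval or no sign remains. The revealed signs determine the answer. Each new sign stops this process with probability at least 1/2, so a query reveals at most two new signs in expectation. Success requires revealing all n signs. Hence the expected cost is at least n/3. □

**PROPOSITION 4.4.** *If S has a concave point z₀, the cost is Ω(ε₁^{-(d−1)/2}).*

*Proof.* Scale the defining function φ and choose a ball B₁ ⊂ X, of centre z₀ and radius r, on which S = {φ ≥ 0}, |∇φ| ≤ 1 and ∇²φ ⪰ 2γI with γ > 0.

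For small ε₁ there are Ω(ε₁^{-(d−1)/2}) points x_j of {φ = 0}, within r/2 of z₀, whose closed balls V_j of radius √(2ε₁/γ) are disjoint and lie in int B₁. With V₀ = ∅, define
$$f_j(x)=\max\Big\{|x-z_0|-r,\ \sup_{z\in B_1\setminus V_j}\ell_z(x)\Big\}.$$
If x ∉ V_j and z ∈ V_j, the segment [z, x] contains a point z′ ∈ B₁∖V_j. The affine function ℓ_{z′} − ℓ_z is nonpositive at z and nonnegative at z′, hence nonnegative at x. So f_j = f₀ outside V_j.

Now f₀ ≥ 0 on S, while f_j(x_j) ≤ −2ε₁ for small ε₁. Only points of V_j can ε-dominate x_j, and Lemma 4.1 applies. □

The three propositions give the bounds of Theorem 2.2. Its last assertion follows from the next result, since each family above is finite and can be shifted by a common constant.

**PROPOSITION 4.5.** *Let d = 2, and let f be admissible with f(0) ≥ 15. Then f coincides on X with a function (2.1) having four demand points and rectilinear distances.*

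*Proof.* Let sᵢ run through the vectors (±1, ±1), and put aᵢ = 3sᵢ. On X we have ‖x − aᵢ‖₁ = 6 − sᵢ·x.

The function f is a supremum of supporting functions β + v·x with |v| ≤ 1 and 9 ≤ β ≤ f(0). The weights λᵢ = β/24 − v·sᵢ/4 are positive and bounded, and they satisfy
$$\sum_i\lambda_i(6-s_i\cdot x)=\beta+v\cdot x.$$
Take Dᵢ(t) = max{t, 0} and the monotonic norm h(ξ) = sup Σλᵢ|ξᵢ|, where the supremum runs over these weights. □

### 4.1. An illustrative example

Let S be the unit disc, with one affected point at the origin. Let ε₁ ≤ ε₂², with ε₂ small, and take f₀(x) = φ(x) = |x|²/6. Algorithm 3.16 of Blanquero and Carrizosa (2002) then computes an ε₁-optimal point on each interior circle of radius iε₂.

Use every seventh circle with radius in [1/3, 2/3]. On these circles place Ω(ε₂⁻¹ε₁^{-1/2}) points x_j whose closed discs V_j of radius √(12ε₁) are disjoint. Let f_j = sup{ℓ_z : z ∈ X∖V_j}.

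The minimizer of f_j is still the origin, so the algorithm uses the same circles. Since φ(x) − ℓ_z(x) = |x − z|²/6, we have f_j(x_j) ≤ φ(x_j) − 2ε₁. Every ε₁-optimal point on the circle through x_j therefore lies in V_j. By Lemma 4.1, the scheme costs Ω(ε₂⁻¹ε₁^{-1/2}), however its subproblems are solved from evaluations.

For ε₁ = ε₂ᵖ with fixed p ≥ 2, that cost is Ω(ε₂^{-1−p/2}), and uniform approximation of T₁ takes on the order of ε₂⁻ᵖ evaluations. By Corollary 2.3, the optimal cost is Θ(ε₂⁻¹√ln(1/ε₂)), and the algorithm of Section 3 attains it.
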